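# Online Aggregation of Experts with Confidence in Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential prediction with $N$ experts that report confidence levels, including sleeping experts. The known algorithms compare each expert with the algorithm's own loss, so their $T$ predictions are computed one after another. We show that this feedback can be removed. (1) We construct a deterministic algorithm whose confidence regret is within a polylogarithmic factor of the minimax rate, and all of whose predictions are computed by a circuit of polynomial size and depth $O(\log^4(NT))$. The losses may be adversarial, signed and unbounded, and the result extends to shifting experts. (2) The same construction solves multi-group learning to accuracy $\delta$ in $O(\log^3(N/\delta))$ rounds of statistical queries. (3) The algorithm abandons the usual rule of multiplying weights by confidences. We prove that if an algorithm following that rule achieved regret $\mathrm{poly}(N)T^{1-\gamma}$ in polylogarithmic depth, then every polynomial-time computation would have polylogarithmic depth.

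## 1 Introduction

We work in the Hedge setting of Freund and Schapire (1997). At step $t$ the learner chooses a distribution $\mathbf w^*_t$ on $N$ experts, receives their losses $\mathbf l_t\in\mathbb R^N$, and suffers $h_t=\mathbf w^*_t\cdot\mathbf l_t$. The Hedge weights depend on the past only through the cumulative losses of the experts. Running sums can be computed in parallel (Ladner and Fischer 1980), so all $T$ predictions can be obtained from a recorded sequence by a circuit of logarithmic depth.

The situation changes when the experts are specialized. Before step $t$, expert $i$ announces a confidence $p_{i,t}\in[0,1]$, and it is *asleep* if $p_{i,t}=0$. We assume that some expert is awake at every step. The learner may use only awake experts and must control the *confidence regret*
$$R_{i,T}=\sum_{t=1}^T p_{i,t}(h_t-l_{i,t})$$
for every $i$. Sleeping experts were introduced by Freund et al. (1997), and fractional confidences by Blum and Mansour (2007). Sharper bounds are due to Gaillard et al. (2014), Luo and Schapire (2015) and, recently, Sun et al. (2026).

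V'yugin and Trunov (2018) combined confidences with the shifting comparators of Herbster and Warmuth (1998) and with the AdaHedge algorithm of de Rooij et al. (2014), which accepts unbounded losses. Before a mixing step, their algorithm ConfHedge uses the rules
$$w^*_{i,t}=\frac{w_{i,t}\,p_{i,t}}{\sum_j w_{j,t}\,p_{j,t}},\qquad w_{i,t+1}\propto w_{i,t}\,e^{\eta_t p_{i,t}(h_t-l_{i,t})}.\tag{1}$$
They point out that their definitions contain a "logical circle": the virtual losses of the experts are defined through the learner's loss, and conversely. The fixed-point method of Chernov and Vovk (2009) resolves the circle within a step. Across steps the dependence remains, since $\mathbf w_{t+1}$ requires $h_t$, which requires $\mathbf w_t$.

The other confidence algorithms cited above have the same dependence, and their direct evaluation has depth at least $T$. There are two obvious ways to shorten it. Updating the weights only $D$ times gives regret of order $T\sqrt{(\ln N)/D}$ for bounded losses. For binary confidences, a separate Hedge for every awake set needs no feedback, but its regret bound is exponential in $N$. This raises the question whether learning with specialized experts is inherently sequential.

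Our first contribution is a negative answer. The algorithm BisectHedge has regret $O(\log^3(NT)\,\sigma_T)$, where $\sigma_T^2$ is the sum of the squared loss ranges. It consists of $O(\log^3(NT))$ layers, and each layer stores only running sums of quantities supplied by the data and by earlier layers. To our knowledge, no algorithm of polylogarithmic depth was previously known even with regret $\mathrm{poly}(N)T^{0.99}$.

Our second contribution explains why a new prediction rule is needed. Any algorithm that uses the first formula in (1), with any update of the weights, and has regret $\mathrm{poly}(N)T^{1-\gamma}$ can be used to solve zero-sum games to inverse-polynomial accuracy. It therefore cannot have polylogarithmic depth unless all of P does.

Parallelism has been studied for related reweighting methods. Luby and Nisan (1993) approximate positive linear programs in depth polynomial in the inverse accuracy. Long and Servedio (2013) and Karbasi and Larsen (2024) prove that black-box boosting needs many sequential rounds. Our construction replaces reweighting by bisection. Repeatedly halving a range of opinions is reminiscent of approximate agreement (Dolev et al. 1986), although here every change of opinion must be justified by the losses.

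Section 2 presents the algorithm and its regret bounds. Section 3 gives two applications and the hardness theorem. The proofs are in Appendices A–C.

**Table 1. Basic notation** ($N,T\ge2$).

| Symbol | Meaning |
|---|---|
| $s_t$ | largest minus smallest loss of the awake experts at step $t$ |
| $\sigma_t=(\sum_{\tau\le t}s_\tau^2)^{1/2}$ | cumulative scale |
| $v_t=s_t^2/\sigma_t$ | activity increment ($0$ if $\sigma_t=0$) |
| $\Lambda=\lceil\log_2(NT)\rceil$, $\epsilon=2^{-\Lambda}$ | logarithmic factor and negligible mass |
| $\mathcal R=\{2^r: r\in\mathbb Z,\ -2\Lambda<r<2\Lambda\}$ | possible mass ratios |
| $\mathrm{clip}(x)$ | nearest point to $x$ in $[0,1]$ |

## 2 Online loss allocation algorithm

Place the experts at the leaves of a binary tree of height $\lceil\log_2N\rceil$. A node is awake if one of its leaves is. At each step every awake node $\nu$ produces a distribution $\mathbf x_\nu$ on its awake leaves. A leaf produces its own unit vector, and the root produces $\mathbf w^*_t$.

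Suppose that the children of $\nu$ propose $\mathbf x'$ and $\mathbf x''$. The node must choose a point of the segment
$$\mathbf x(\theta)=(1-\theta)\mathbf x'+\theta\mathbf x'',\qquad 0\le\theta\le1,$$
that is acceptable in the long run to all its experts. We regard expert $i$ as a mass $p_{i,t}$ placed at the end of the segment proposed by its child.

Consider an expert $i$ at the left end and an expert $j$ at the right end. Over the steps at which they meet, moving to the right either lowers the total loss or does not. Hence one of them can move toward the other at no cost, and a two-expert algorithm can decide online which one. The expert that concedes moves only to the midpoint and then leaves the contest.

If every left mass is matched with every right mass, the product of the masses at the two ends is halved in each round. After $O(\Lambda)$ rounds one end is nearly empty, and the segment has been halved. We repeat this $\Lambda$ times.

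A *layer* is a triple $(\nu,m,n)$, where $m\le\Lambda$ counts halvings and $n\le4\Lambda$ counts rounds. For every $\rho\in\mathcal R$ and all leaves $i,j$ of $\nu$, a layer stores its own sums $Y^\rho_{ij}$, $E^\rho_i$ and $F^\rho_j$, initially zero. Its decision for the pair $(i,j)$ is
$$u_{ij}=\mathrm{clip}\left(\frac{\beta_j-Y^\rho_{ij}}{\alpha_i+\beta_j}\right),\qquad \alpha_i=2\Lambda E_i^\rho,\qquad \beta_j=\frac{2\Lambda F_j^\rho}{\rho},\tag{2}$$
with $u_{ij}=1/2$ if the denominator vanishes. The number $u_{ij}$ is the extent to which $i$ concedes to $j$.

---

**BisectHedge**

FOR $t=1,\dots,T$, receive the confidences and process the awake nodes from the leaves upward. A node with only one awake child copies that child's distribution. A node with two awake children proceeds as follows.

**Initialization.** Set $[\theta_0,\theta_1]=[0,1]$. Set $(a_i,b_i)=(p_{i,t},0)$ for the leaves of the left child and $(a_i,b_i)=(0,p_{i,t})$ for those of the right child.

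**Bisection.** For $m=1,\dots,\Lambda$:

1. Set all midpoint masses $c_i$ to zero.
2. For $n=1,\dots,4\Lambda$, let $A=\sum_i a_i$ and $B=\sum_j b_j$. If $\min\{A,B\}>\epsilon$, the layer $(\nu,m,n)$ is *active* and does the following.
   - Select the power of two $\rho$ with $\rho\le A/B<2\rho$. Put $\hat a_i=a_i/A$ and $\hat b_j=\rho b_j/A$.
   - Using (2), compute the concessions
   $$\mu_i=a_i\sum_j\hat b_j u_{ij},\qquad \mu'_j=b_j\sum_i\hat a_i(1-u_{ij}).$$
   - For all $i$, subtract $\mu_i$ from $a_i$, subtract $\mu'_i$ from $b_i$, and add $\mu_i+\mu'_i$ to $c_i$.
3. If $\sum_i a_i\le\epsilon$, replace $\theta_0$ by $(\theta_0+\theta_1)/2$ and $\mathbf a$ by $\mathbf c$. Otherwise replace $\theta_1$ by $(\theta_0+\theta_1)/2$ and $\mathbf b$ by $\mathbf c$.

**Output.** Set $\mathbf x_\nu=\mathbf x(\theta_0)$.

Predict with the distribution of the root and receive $\mathbf l_t$.

**Update.** Add $\epsilon^2v_t$ to all sums $E$ and $F$. In each active layer, let $d_t=(\mathbf x''-\mathbf x')\cdot\mathbf l_t$ for its node. With the selected $\rho$ and the masses that entered the layer, add
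$$\hat a_ib_jd_t\ \text{ to }Y^\rho_{ij},\qquad \hat a_iv_t\ \text{ to }E_i^\rho,\qquad \hat b_jv_t\ \text{ to }F_j^\rho.$$

ENDFOR

---

No layer uses its own past decisions or those of a later layer. In particular, $h_t$ never enters an update.

An expert may meet $N$ different opponents, and learning against each separately would normally cost a factor $\sqrt N$. The form of (2) avoids this. Each member of a pair is charged in proportion to the activity of the other, and the activities sum to $O(\sigma_T)$.

To measure parallel time we use circuits with gates of fan-in at most two for arithmetic operations, square roots and comparisons. The inputs are all confidences and losses, and the outputs are all predictions. The output $\mathbf w_t^*$ may depend only on the data available at step $t$.

**Theorem 1.** *For all confidences, all real losses, every expert $i$ and every $t\le T$, BisectHedge satisfies*
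$$R_{i,t}\le113\,\Lambda^2\lceil\log_2N\rceil\sqrt{\sum_{\tau\le t}s_\tau^2}.\tag{3}$$
*Its $T$ predictions are computed by a circuit of depth $O(\Lambda^4)$ and size $O(TN^2\Lambda^3)$. For inputs given in binary, a rounded version satisfies (3) with a larger constant and is computed by Boolean circuits of polynomial size and polylogarithmic depth.*

For losses in $[0,1]$ the bound is $O(\Lambda^3\sqrt T)$. Regret of order $\sqrt T$ is unavoidable even without confidences (Cesa-Bianchi and Lugosi 2006). The algorithm needs no information about the size of the losses, and an unknown horizon is handled by the doubling trick.

For distributions $\mathbf q_1,\dots,\mathbf q_T$ on the experts, the confidence shifting regret of V'yugin and Trunov (2018) is
$$R_T^{(\mathbf q)}=\sum_{t=1}^T\sum_{i=1}^Nq_{i,t}\,p_{i,t}(h_t-l_{i,t}).$$

**Corollary 1.** *There is an algorithm of polynomial size and depth $O(\Lambda^4)$ such that, for every $k$ and every comparison sequence with at most $k$ switches,*
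$$R^{(\mathbf q)}_T=O\Bigl((k+1)\Lambda^3\sqrt{\textstyle\sum_{t\le T}s_t^2}\Bigr).$$
*If $k$ is given and the losses lie in $[0,1]$, regret $O(\Lambda^3\sqrt{(k+1)T})$ is achieved with the same depth.*

Up to logarithmic factors, the first bound is the second-order bound that V'yugin and Trunov prove for their sequential algorithm.

## 3 Applications and limits

### 3.1 Aggregation of expert forecasts

Let expert $i$ issue a forecast $f_{i,t}$, evaluated by a loss $\lambda(\omega_t,f)$ that is convex in $f$. Run BisectHedge on $l_{i,t}=\lambda(\omega_t,f_{i,t})$ and forecast $\sum_iw^*_{i,t}f_{i,t}$. By Jensen's inequality this forecast has loss at most $h_t$. Theorem 1 and Corollary 1 therefore apply to the aggregated forecasts.

### 3.2 Multi-group learning

Let $(\mathbf p,\mathbf l)\in[0,1]^N\times[0,1]^N$ be random. We seek a rule $\mathbf p\mapsto\mathbf w^*(\mathbf p)$ with
$$\mathbb E\bigl[p_i(\mathbf w^*(\mathbf p)\cdot\mathbf l-l_i)\bigr]\le\delta\quad\text{for all }i.\tag{4}$$
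Take the experts to be pairs of a group and a hypothesis, with $p_i$ the indicator of the group. Then (4) is multi-group learning (Rothblum and Yona 2021), with each group's excess risk weighted by its probability.

A statistical query with tolerance $\tau$ returns the expectation of a $[-1,1]$-valued function of $(\mathbf p,\mathbf l)$ to within $\tau$. The decision-list algorithms of Tosh and Hsu (2022) and Globus-Harris et al. (2022) use up to order $1/\delta$ adaptive rounds of such queries. Exponential weights use order $(\ln N)/\delta^2$ rounds.

**Corollary 2.** *Let $0<\delta<1$, and define $\Lambda$ with $T=\lceil6/\delta\rceil$. A rule satisfying (4) can be found with $O(N^2\Lambda^3)$ statistical queries of tolerance $\delta/(64N\Lambda^3)$, asked in $O(\log^3(N/\delta))$ rounds.*

### 3.3 Algorithms based on weights

Call a deterministic algorithm *weight-based* if it chooses a distribution $\mathbf w_t$ before seeing $\mathbf p_t$ and then predicts by the first formula in (1). The way in which $\mathbf w_t$ depends on the past is unrestricted. ConfHedge has this form, as do the algorithms of Gaillard et al. (2014) and Luo and Schapire (2015).

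**Theorem 2.** *Let $c,\gamma>0$ be constants. Suppose that a weight-based algorithm guarantees $\max_iR_{i,T}\le N^cT^{1-\gamma}$ for all losses in $[-1,1]$ and confidences in $[1/4,3/4]$. Suppose also that its weights are computed by Boolean circuits of polynomial size and polylogarithmic depth. Then:*

*(a) The value of an $n\times n$ zero-sum game with entries in $[0,1]$ can be approximated to within $\delta$ by randomized circuits of size $\mathrm{poly}(n/\delta)$ and depth $\mathrm{polylog}(n/\delta)$.*

*(b) Every language in* P *has nonuniform circuits of polylogarithmic depth.*

Conclusion (b) is widely believed to be false. If it is false, no change of learning rate, potential or mixing scheme can parallelize rule (1) while keeping such a regret bound, although the learning problem itself is parallelizable.

## 4 Conclusion

Learning with specialized experts does not require feedback from the learner's own loss. A feed-forward network of polylogarithmic depth attains the minimax confidence regret up to logarithmic factors, for unbounded losses and against adversarial data. The sequential character of the earlier algorithms is tied to their prediction rule.

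The improvement concerns depth. BisectHedge performs about $N^2$ operations per step where the classical algorithms perform about $N$, and its regret has additional logarithmic factors. Also, (3) involves all steps, whereas the sequential bound of Gaillard et al. (2014) scales with $(\sum_tp_{i,t}^2)^{1/2}$. We do not know whether that dependence, together with a polylogarithmic dependence on $N$, is possible in polylogarithmic depth.

## A Main lemma

In this appendix the decisions $u_{ij}\in[0,1]$ are arbitrary. In an active layer we have $A,B\in(\epsilon,N]$ and $N\le2^{\Lambda-1}$, so $\rho\in\mathcal R$. Moreover,
$$\sum_i\hat a_i=1,\qquad \frac12<\sum_j\hat b_j=\frac{\rho B}{A}\le1.\tag{5}$$
Hence $0\le\mu_i\le a_i$ and $0\le\mu'_j\le b_j$. All masses stay in $[0,1]$, because the total mass of an expert never increases. In an inactive layer we put $\mu_i=\mu_i'=0$.

**Lemma 1.** *At the end of item 2 of the bisection, $\min\{\sum_ia_i,\sum_jb_j\}\le\epsilon$.*

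*Proof.* In an active layer let $\bar u=\sum_{i,j}a_ib_ju_{ij}/(AB)$. By (5),
$$\frac1A\sum_i\mu_i=\frac{\rho B}{A}\,\bar u\ge\frac{\bar u}2,\qquad \frac1B\sum_j\mu_j'=1-\bar u.$$
So the product $AB$ is multiplied by at most $(1-\bar u/2)\bar u\le1/2$. If all $4\Lambda$ layers are active, the final product is at most $N^22^{-4\Lambda}\le\epsilon^2$. If some layer is inactive, the claim already holds there and the masses do not change afterwards. ∎

Thus item 3 always discards a mass of at most $\epsilon$. The next lemma expresses the regret incurred at a node through the concessions.

**Lemma 2.** *Fix a step $t$, an awake expert $i$ and an internal node $\nu$ above it. Let $\nu(i)$ be the child of $\nu$ containing $i$. Then*
$$p_{i,t}(\mathbf x_\nu-\mathbf x_{\nu(i)})\cdot\mathbf l_t\le\sum_{m=1}^{\Lambda}2^{-m}\sum_{n=1}^{4\Lambda}\bigl(\mu_i^{(m,n)}-\mu_i'^{(m,n)}\bigr)d_t+3\epsilon s_t.\tag{6}$$

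*Proof.* If the other child is asleep, the left side and all concessions vanish. Otherwise let $\theta^{\rm in}\in\{0,1\}$ be the initial position of expert $i$, and let $\theta^*$ be the final value of $\theta_0$. The left side equals $p_{i,t}(\theta^*-\theta^{\rm in})d_t$.

We follow the mass of expert $i$. During halving $m$ the interval has length $2^{1-m}$. Hence layer $(m,n)$ moves the mass $\mu_i$ by $+2^{-m}$ and the mass $\mu'_i$ by $-2^{-m}$. It remains to carry all the mass to $\theta^*$.

The mass discarded in halving $m$ is at most $\epsilon$ by Lemma 1, and it lies within $2^{1-m}$ of $\theta^*$. The mass that is never discarded is at most $1$, and it lies within $2^{-\Lambda}=\epsilon$ of $\theta^*$. The remaining displacement, weighted by mass, is therefore at most $\epsilon\sum_m2^{1-m}+\epsilon\le3\epsilon$.

Finally, $|d_t|\le s_t$, since $\mathbf x'$ and $\mathbf x''$ are distributions on awake experts. ∎

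For a fixed layer and a fixed $\rho$, put $y^\rho_{ij,t}=\hat a_ib_jd_t$ if the layer is active and selects $\rho$ at step $t$, and $y^\rho_{ij,t}=0$ otherwise. In an active layer, the definitions of the concessions give
$$\mu_id_t=\rho\sum_ju_{ij}\,y^\rho_{ij,t},\qquad -\mu'_jd_t=\sum_i(u_{ij}-1)\,y^\rho_{ij,t}.\tag{7}$$
Both sides of a contest are therefore charged through the same scalar sequence $y^\rho_{ij,t}$.

## B Technical bounds

The first estimate is the standard analysis of Follow the Regularized Leader (see Orabona 2019), applied to an asymmetric regularizer.

**Lemma 3.** *Let $\alpha_t,\beta_t\ge0$ be nondecreasing, let $Y_t=y_1+\dots+y_t$, and let*
$$u_t=\mathrm{clip}\Bigl(\frac{\beta_t-Y_{t-1}}{\alpha_t+\beta_t}\Bigr),\qquad g_t=\min\Bigl\{|y_t|,\frac{y_t^2}{2(\alpha_t+\beta_t)}\Bigr\}.$$
*If $\alpha_t+\beta_t=0$, let $u_t\in[0,1]$ be arbitrary and $g_t=|y_t|$. Then*
$$\sum_{t\le T}u_ty_t\le\frac{\beta_T}2+\sum_{t\le T}g_t,\qquad \sum_{t\le T}(u_t-1)y_t\le\frac{\alpha_T}2+\sum_{t\le T}g_t.$$

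*Proof.* Define
$$\Phi_t(Y)=\min_{0\le u\le1}\Bigl\{uY+\frac{\alpha_t}2u^2+\frac{\beta_t}2(1-u)^2\Bigr\}.$$
We claim that
$$u_ty_t\le\Phi_t(Y_t)-\Phi_t(Y_{t-1})+g_t.\tag{8}$$
If $\alpha_t+\beta_t=0$, then $\Phi_t(Y)=\min\{0,Y\}$, and (8) is immediate. Otherwise $u_t$ is the minimizer for $Y_{t-1}$. Let $u'$ be the minimizer for $Y_t$. Strong convexity gives
$$\Phi_t(Y_t)\ge\Phi_t(Y_{t-1})+\frac{\alpha_t+\beta_t}2(u'-u_t)^2+u'y_t,$$
which implies (8) because $|u'-u_t|\le1$.

Since $\Phi_t\ge\Phi_{t-1}$ and $\Phi_1(0)\ge0$, summation yields $\sum_tu_ty_t\le\Phi_T(Y_T)+\sum_tg_t$. Taking $u=0$ and $u=1$ in the definition of $\Phi_T$ gives the two bounds. ∎

The identity $v_t=(\sigma_t-\sigma_{t-1})(1+\sigma_{t-1}/\sigma_t)$ gives
$$\sigma_t\le\sum_{\tau\le t}v_\tau\le2\sigma_t.\tag{9}$$
In the next lemma, sums over $t$ run over any fixed initial segment of the steps, and $\sigma$ is the value of $\sigma_t$ at its end. Steps with $\sigma_t=0$ contribute nothing and are ignored.

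**Lemma 4.** *For every layer and every expert $i$, whatever masses in $[0,1]$ enter the layer,*
$$\sum_t\mu_id_t\le14\Lambda\sigma,\qquad -\sum_t\mu_i'd_t\le14\Lambda\sigma.$$

*Proof.* Apply Lemma 3 to each sequence $y^\rho_{ij,t}$, and denote its error terms by $g^\rho_{ij,t}$. By (7),
$$\sum_t\mu_id_t\le\Lambda\sum_{\rho,j}F_j^\rho+\sum_tG_t,\qquad G_t=\sum_\rho\rho\sum_jg^\rho_{ij,t},\tag{10}$$
where $F_j^\rho$ denotes the final value.

At most one $\rho$ is selected at each step. Also $|\mathcal R|N\epsilon^2\le2\Lambda2^{-\Lambda}\le1$. Hence (5) and (9) give
$$\sum_{\rho,j}F_j^\rho\le(1+|\mathcal R|N\epsilon^2)\sum_tv_t\le4\sigma.\tag{11}$$

Next consider a step at which $\rho$ is selected. Write $E_{t-1}$ and $E_t$ for the values of $E_i^\rho$ before and after that step. Using $a_i,b_j\le1$ and $\rho B\le A$, we obtain
$$\rho\sum_j|y^\rho_{ij,t}|\le s_t,\qquad \rho\sum_j(y^\rho_{ij,t})^2\le\hat a_i^2As_t^2\le\hat a_is_t^2\le\sigma_t(E_t-E_{t-1}).$$
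Since $\alpha_i=2\Lambda E_{t-1}$, it follows that
$$G_t\le\min\Bigl\{s_t,\ \frac{\sigma_t(E_t-E_{t-1})}{4\Lambda E_{t-1}}\Bigr\},\tag{12}$$
where the second term is read as infinite if $E_{t-1}=0$.

Put $z_t^\rho=(E_t-E_{t-1})/E_t\in[0,1]$. If $z^\rho_t\le1/2$, the second term in (12) is at most $\sigma_tz^\rho_t/(2\Lambda)$. If $z^\rho_t>1/2$, the inequality of arithmetic and geometric means gives
$$s_t\le2s_tz^\rho_t\le2\Lambda v_t+\frac{\sigma_t(z^\rho_t)^2}{2\Lambda}.$$
In both cases,
$$G_t\le2\Lambda v_t+\frac{\sigma_tz^\rho_t}{2\Lambda}.\tag{13}$$

For each fixed $\rho$, (9) gives $\epsilon^2\sigma_t\le E_t\le4\sigma$. Thus $\sigma_t/E_t\le\min\{\epsilon^{-2},\sigma/E_t\}$, and the right side is nonincreasing in $E_t$. Therefore
$$\sum_t\sigma_tz_t^\rho\le\int_0^{4\sigma}\min\{\epsilon^{-2},\sigma/x\}\,dx=\sigma\bigl(1+\ln(4/\epsilon^2)\bigr)\le3\Lambda\sigma,$$
where we used $\Lambda\ge2$. Summing (13), with $|\mathcal R|\le4\Lambda$, gives $\sum_tG_t\le4\Lambda\sigma+6\Lambda\sigma$. Together with (10) and (11), this proves the first bound.

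For the second bound, (7) and Lemma 3 give
$$-\sum_t\mu'_jd_t\le\Lambda\sum_{\rho,i}E_i^\rho+\sum_t\sum_{\rho,i}g^\rho_{ij,t}.$$
The first sum is bounded as in (11). For the selected $\rho$ we use $\sum_i\hat a_i^2\le1/A$ to get
$$\sum_i|y^\rho_{ij,t}|\le s_t,\qquad \rho\sum_i(y^\rho_{ij,t})^2\le\frac{\rho b_j}{A}s_t^2=\hat b_js_t^2.$$
Since $\beta_j=2\Lambda F_j^\rho/\rho$, the sum $\sum_ig^\rho_{ij,t}$ satisfies (12) with $F_j^\rho$ in place of $E_i^\rho$. The rest of the argument is unchanged. ∎

*Proof of Theorem 1.* Sum (6) over the steps and apply Lemma 4. One node contributes at most
$$4\Lambda\cdot28\Lambda\sigma+3\epsilon\sqrt T\sigma\le113\Lambda^2\sigma.$$
Along the path from leaf $i$ to the root, the left sides of (6) add up to $p_{i,t}(h_t-l_{i,t})$. This proves (3).

For the circuit, evaluate one layer at a time, for all $t$ simultaneously. Once the earlier layers have been evaluated, the entering masses and the numbers $d_t$ are known for every step. Hence all increments of $Y$, $E$ and $F$ are known. Their prefix sums are computed in depth $O(\log T)$ and linear size (Ladner and Fischer 1980). The decisions and concessions then take depth $O(\Lambda)$.

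Nodes of equal height are evaluated in parallel, so there are $4\Lambda^2\lceil\log_2N\rceil$ consecutive layers. A node with $n$ leaves has $O(n^2\Lambda^3)$ sums, and the squares $n^2$ add up to $O(N^2)$ over the tree. This gives the stated depth and size.

For the Boolean version, replace each positive $\sigma_t$ in the definition of $v_t$ by the least power of two not below it. This affects only the constants in (9) and Lemma 4. Round each decision, and each mass after each layer, down to a multiple of $\epsilon$.

Lemma 1 holds for arbitrary decisions, and Lemma 4 holds for arbitrary entering masses. Hence rounding errors are not amplified by later layers. A layer of halving $m$ adds only $O(2^{-m}\epsilon s_t)$ to the bound for step $t$. Each layer now consists of a bounded number of stages of iterated sums, arithmetic operations and comparisons on rationals of polynomial length. These have Boolean circuits of polynomial size and polylogarithmic depth. ∎

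*Proof of Corollary 1.* We use the standard reduction from intervals to specialists (see Adamskiy et al. 2012). Introduce $NT$ experts $(i,a)$, with loss $l_{i,t}$ and with confidence $p_{i,t}$ for $t\ge a$ and $0$ for $t<a$. Theorem 1 for expert $(i,a)$ at time $b$ gives
$$\sum_{t=a}^bp_{i,t}(h_t-l_{i,t})=O(\Lambda^3\sigma_T).$$
Average this over $i$ on each of the at most $k+1$ intervals where $\mathbf q_t$ is constant, and add the results.

If $k<T$ is given, restart this algorithm every $\lceil T/(k+1)\rceil$ steps. The switches and restarts form at most $2(k+1)$ intervals, each with regret $O(\Lambda^3\sqrt{T/(k+1)})$. ∎

*Proof of Corollary 2.* Use the bisection procedure with constant decisions $u_{ij}^\rho\in\{0,1\}$, fixed layer by layer. Once the earlier layers are fixed, $y^\rho_{ij}$ is a known function of $(\mathbf p,\mathbf l)$. Both $y^\rho_{ij}$ and $\rho y_{ij}^\rho$ lie in $[-1,1]$, since when nonzero they equal $\hat a_ib_jd$ and $a_i\hat b_jd$.

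Query $\max\{1,\rho\}\,y^\rho_{ij}$ with tolerance $\tau$, and set $u^\rho_{ij}=1$ exactly when the answer is negative. Then
$$\rho\,u^\rho_{ij}\,\mathbb Ey^\rho_{ij}\le\tau,\qquad (u^\rho_{ij}-1)\,\mathbb Ey^\rho_{ij}\le\tau.$$
By (6) and (7), each node contributes at most $32\Lambda^2N\tau+3\epsilon$ to the left side of (4). The total is at most $32\Lambda^3N\tau+3/T\le\delta$. One round of queries is needed for each of the $4\Lambda^2\lceil\log_2N\rceil$ consecutive layers. ∎

## C Proof of Theorem 2

*(a)* Let $C\in[-1,1]^{N\times N}$ be antisymmetric, and let $0<\kappa\le1/2$. At each step draw an expert $i$ and a sign $\xi$, uniformly and independently, and put
$$p_j=\tfrac12(1+\kappa\xi\mathbf 1\{j=i\}),\qquad l_j=\xi C_{ij}.$$
Let $\mathbf w$ be the weights chosen before this step. Since $C_{ii}=0$, the learner's loss is
$$h=\frac{\xi(C\mathbf w)_i}{1+\kappa\xi w_i}.$$
Put $g_i=(C\mathbf w)_i/(1-\kappa^2w_i^2)$. Then $\mathbb E[h\mid i]=-\kappa w_ig_i$ and $\mathbb E[\xi h\mid i]=g_i$. Hence
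$$\mathbb E[p_j(h-l_j)]=\frac{\kappa}{2N}\Bigl(g_j-\sum_iw_ig_i\Bigr)\ge\frac\kappa{2N}\bigl((C\mathbf w)_j-4\kappa^2\bigr),$$
because $|g_i-(C\mathbf w)_i|\le2\kappa^2$ and $\mathbf w^\top C\mathbf w=0$.

Let $\bar{\mathbf w}$ be the average of $\mathbf w_1,\dots,\mathbf w_T$. By Azuma's inequality and the regret guarantee, with probability at least $0.9$,
$$\max_j(C\bar{\mathbf w})_j\le4\kappa^2+\frac{2N}{\kappa T}\Bigl(N^cT^{1-\gamma}+O(\sqrt{T\ln N})\Bigr).$$
The right side is at most $\delta$ for $\kappa=\delta/4$ and a suitable $T=\mathrm{poly}(N/\delta)$. All inputs to the learner can be sampled in parallel.

Given a game matrix $G$, apply this to the symmetrization
$$C_{(i,j),(i',j')}=G_{ij'}-G_{i'j}$$
of Brown and von Neumann (1950). If $\mathbf x$ and $\mathbf y$ are the marginals of $\bar{\mathbf w}$, then $(C\bar{\mathbf w})_{(i,j)}=(G\mathbf y)_i-(\mathbf x^\top G)_j$. Thus $(\mathbf x,\mathbf y)$ has duality gap at most $\delta$, which proves (a).

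*(b)* We use two published results.

The first is due to Kol and Raz (2014), following Feige and Kilian (1997). The output of a log-space uniform circuit of size $s$ can be verified by a private-coin referee interacting with two competing provers. The referee runs in time $\mathrm{polylog}(s)$ and reads one value of the low-degree extension of the input. The prover asserting the correct output can win with probability at least $2/3$ against every opponent.

The second is the sequence form (von Stengel 1996). A zero-sum game of perfect recall with payoffs in $[0,1]$ has value
$$\max\{\mathbf e_2^\top\boldsymbol\pi_2:\ P_1\mathbf x=\mathbf e_1,\ \mathbf x\ge0,\ P_2^\top\boldsymbol\pi_2\le G^\top\mathbf x\},$$
which equals
$$\min\{\mathbf e_1^\top\boldsymbol\pi_1:\ P_2\mathbf y=\mathbf e_2,\ \mathbf y\ge0,\ P_1^\top\boldsymbol\pi_1\ge G\mathbf y\}.$$
The data are read off the game tree, their entries lie in $[-1,1]$, and their dimensions are at most the size $S$ of the tree. Both programs have optimal solutions with all coordinates in $[0,1]$, since the coordinates are realization probabilities and contributions to the expected payoff.

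Every language in P has log-space uniform circuits of polynomial size. For an input of length $n$ we therefore obtain a game with $S=2^{\mathrm{polylog}(n)}$. Its data are computable in depth $\mathrm{polylog}(n)$, and its value is at least $2/3$ or at most $1/3$ according to membership. Consider the system
$$P_1\mathbf x=\mathbf e_1,\qquad P_2^\top\boldsymbol\pi_2\le G^\top\mathbf x,\qquad \mathbf e_2^\top\boldsymbol\pi_2\ge1/2$$
on the simplex of nonnegative vectors $(\mathbf x,\boldsymbol\pi_2)$ with coordinate sum at most $2S$.

If the value is at least $2/3$, the system is feasible. Suppose that the value is at most $1/3$. Let $v$ be the largest violation at any point of the simplex, and let $(\mathbf y,\boldsymbol\pi_1)$ be an optimal solution of the second program with coordinates in $[0,1]$. Then
$$\tfrac12-v\le\mathbf y^\top P_2^\top\boldsymbol\pi_2\le\mathbf x^\top G\mathbf y+Sv\le\boldsymbol\pi_1^\top P_1\mathbf x+Sv\le\tfrac13+2Sv,$$
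so $v\ge1/(18S)$.

Minimizing the largest violation over a simplex is a matrix game. Here it has $O(S)$ rows and columns and entries of size $O(S)$. After rescaling, part (a) with $\delta=1/\mathrm{poly}(S)$ distinguishes the two cases in randomized depth $\mathrm{polylog}(n)$.

A majority of $O(n)$ independent runs errs with probability less than $2^{-n}$. Hence some fixed choice of the random bits is correct for all inputs of length $n$. ∎
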